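# On the Implicit Sparsity of Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout is usually explained through its averaged objective, whose minimizers in shallow linear networks give every hidden neuron the same importance. We prove that in wide networks the algorithm itself does the opposite. With a small constant learning rate and noisy labels, dropout concentrates a ReLU layer on a number of neurons that does not depend on its width. At a typical iteration, the $j$-th most important neuron is smaller than the first by a factor $e^{-\Omega(\sqrt j)}$. The result concerns the exact discrete algorithm and needs neither weight decay nor a model of the target function. It also holds in every block of a deep residual network with contractive branches. As a consequence, we bound the generalization gap in terms of the dropout regularizer, with no dependence on the width.

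## 1 Introduction

Neural networks often generalize even when they are much wider than the task requires. A common explanation is that the training algorithm controls their capacity in a way that is independent of their size (Neyshabur et al., 2015). Dropout (Srivastava et al., 2014) is a natural candidate for such a mechanism.

Consider a network $h(x)=U\sigma(V^\top x)$ with $r$ hidden neurons, where $U\in\mathbb R^{d_1\times r}$, $V\in\mathbb R^{d_2\times r}$, and $\sigma$ is the ReLU or the identity. If each neuron is kept with probability $\theta\in(0,1)$, dropout is stochastic gradient descent (SGD) on

$$
\mathbb E\big\|y-\theta^{-1}U\operatorname{diag}(b)\sigma(V^\top x)\big\|^2=\mathbb E\|y-h(x)\|^2+R,\qquad R=\lambda\sum_{i=1}^r\|u_i\|^2\,\mathbb E\,\sigma(v_i^\top x)^2, \tag{1}
$$

where $\lambda=(1-\theta)/\theta$. Call $\alpha_i=\|u_i\|\|v_i\|$ the *importance* of neuron $i$. Building on Cavazza et al. (2018), Mianjy, Arora and Vidal (2018) solved (1) for linear networks with isotropic inputs. Every global minimizer is *equalized*, meaning that all $\alpha_i$ are equal, and so

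$$
R=\frac{\lambda}{r}\Big(\sum_i\alpha_i\Big)^2. \tag{2}
$$

They connected $R$ with size-independent capacity control, and proposed ReLU networks and deep networks as the next cases to study.

The factor $1/r$ in (2) is an obstacle to this program. The regularizer vanishes as the network widens, and the same happens in deep linear networks (Mianjy and Arora, 2019). For ReLU networks, the capacity bound of Arora et al. (2021) accordingly scales with $\sqrt{rR}$. Any size-independent control must therefore come from the stochastic algorithm, whose noise is known empirically to regularize (Wei et al., 2020).

We study that algorithm directly.

> **Algorithm 1: Dropout with SGD**
>
> **Input:** $\theta$, learning rate $\eta$, and $B,\rho\in(0,\infty]$, at least one of them finite.
>
> Draw all weights independently from a centered Gaussian of any positive variance. For $t=0,1,\dots$:
> 1. If $\|U\|_F^2+\|V\|_F^2>\rho$, scale $U$ and $V$ by a common factor to obtain equality.
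> 2. Draw an example $(x,y)$ and independent masks $b_i\sim\mathrm{Ber}(\theta)$.
> 3. Set $g=y-\Pi_B\big(\theta^{-1}U\operatorname{diag}(b)\sigma(V^\top x)\big)$, where $\Pi_B$ projects onto the ball of radius $B$.
> 4. For all $i$, set $(u_i,v_i)\leftarrow(u_i,v_i)+\eta\, b_i\,\sigma'(v_i^\top x)\,\big((v_i^\top x)g,\ (u_i^\top g)x\big)$.

The parameters $B$ and $\rho$ serve only to keep $g$ bounded. With $B=\infty$, this is projected SGD on (1). With $\rho=\infty$, it is unconstrained SGD on a Huber-type loss. Our contributions are as follows.

1. We show that under label noise, Algorithm 1 concentrates a linear or ReLU layer on $\mathrm{poly}(1/\eta)$ neurons, however large $r$ is. Its iterates are thus far from equalized.
2. We prove the same for every block of a deep residual ReLU network with contractive branches, and for the hinge and absolute losses.
3. For multi-pass training with label noise, we bound the generalization gap of a typical iterate by $O(\sqrt{(1+R)/n})$, uniformly in $r$. No such bound holds for near-minimizers of (1).

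Section 2 treats one hidden layer. Section 3 gives the general theorem and applies it to deep networks. Section 4 concerns generalization. Proofs are in the appendix.

### 1.1 Notation

We write $w_i=(u_i,v_i)\in\mathbb R^D$, where $D=d_1+d_2$, and assume $D\ge3$ throughout. The importances in decreasing order are $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$. For the ReLU we set $\sigma'(0)=1$. Mutual information is denoted by $\mathrm I(\cdot\,;\cdot)$ and measured in nats. A *typical iterate* is the iterate at a time drawn uniformly from $\{0,\dots,T-1\}$, independently of the run.

## 2 Single hidden-layer networks

We first need a way to count the neurons that matter.

**Definition 2.1 (Effective width).** The effective width of a layer is

$$
\Phi=\sum_{i=1}^r\Big(1+\log\frac{\max_j\|w_j\|}{\|w_i\|}\Big)^{-2}.
$$

This quantity equals $r$ when all norms are equal. It discounts small neurons only logarithmically, so an upper bound on it is a strong statement: the $j$-th largest norm is at most $e^{1-\sqrt{j/\Phi}}$ times the largest.

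**Assumption 2.2.**

(a) The inputs satisfy $\|x\|\le1$. For every $v\neq0$, we have $\mathbb P(v^\top x=0)=0$ and $\mathbb P(v^\top x>0)>0$.

(b) The labels are bounded, and their conditional density given $x$ is uniformly bounded.

Part (b) allows any bounded target function, with bounded noise of arbitrarily small amplitude. Our main result for one hidden layer is the following.

**Theorem 2.3.** *Under Assumption 2.2, for each $\delta\in(0,1)$ there are $\eta_0,C>0$, depending only on $\delta,\theta,B,\rho$ and the data distribution, with the following property. Let $\eta\le\eta_0$ and $W=\eta^{-C}$. For every width $r$ and horizon $T$, Algorithm 1 satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\,\Phi_t\le W\Big(1+\frac{r\log(2T)}{T}\Big). \tag{3}
$$

*If $T\ge r\log r$, then with probability at least $1-\delta$ a typical iterate satisfies*

$$
\alpha_{(j)}\le W e^{-\sqrt{j/W}}\,\alpha_{(1)}\qquad\text{for all }j\le r. \tag{4}
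$$

Summing (4) gives $\sum_i\alpha_i\le2W^2\alpha_{(1)}$, and hence

$$
\sum_i\alpha_i^2\ \ge\ \frac1{4W^4}\Big(\sum_i\alpha_i\Big)^2. \tag{5}
$$

Along the trajectory, the width in (2) is therefore replaced by a quantity set by the learning rate. The network can also be pruned without merging or retraining. Keeping its $O(W\log^2(W/\epsilon))$ most important neurons changes its output on the unit ball by at most $\epsilon\alpha_{(1)}$.

**Remark 2.4 (The objective still prefers equalization).** Take a linear network with isotropic inputs and $y=Mx+\text{noise}$, where the noise is independent and centered. The noise adds only a constant to (1). If $B=\infty$ and $\rho\ge2\|M\|_*$, the balanced global optimum of Mianjy et al. (2018) is feasible, so all constrained minimizers are equalized. Theorem 2.3 shows that in a wide network SGD does not stay near them. This is consistent with their experiments, which use noiseless labels.

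**Remark 2.5 (The masks are responsible).** In a linear network without dropout, $w_{i,t}=G_tw_{i,0}$ for a matrix $G_t$ common to all neurons. Normalize the initial variance to one. With probability tending to one as $r\to\infty$, all initial norms are $O(\sqrt{\log r})$, and every unit vector $z$ has $|z^\top w_{i,0}|\ge1$ for at least $r/4$ indices. Taking $z$ to be the top right singular vector of $G_t$ gives $\Phi_t=\Omega(r/(\log\log r)^2)$ at all times, whatever the label noise.

## 3 Deep networks and other losses

A layer interacts with the rest of a model only through its input $x$ and its back-propagated error $g$. We now state a theorem in terms of these two signals.

**Definition 3.1 (Driven layer).** Let $\zeta_t=(x_t,g_t)$ be random signals with $\|x_t\|,\|g_t\|\le1$, and put

$$
A_t=I+\eta N(x_t,g_t),\qquad N(x,g)=\begin{pmatrix}0&gx^\top\\xg^\top&0\end{pmatrix}.
$$

Neuron $i$ is *active* at time $t$ if $g_t\ne0$ and $\sigma'(v_{i,t}^\top x_t)=1$. In a *driven layer*, $w_{i,t+1}=A_tw_{i,t}$ if the neuron is active and $b_{i,t}=1$, and $w_{i,t+1}=w_{i,t}$ otherwise. The initialization is that of Algorithm 1, and masks are drawn independently of the past. We write $\omega_i$ for the initial vector and the entire mask sequence of neuron $i$, and $\omega=(\omega_1,\dots,\omega_r)$.

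This update commutes with multiplying all $w_i$ by a common positive factor, and (3) and (4) are invariant under that operation. Step 1 of Algorithm 1 can therefore be omitted from the recursion, as can multiplicative weight decay. They affect only the signals.

**Definition 3.2 (Noisy signals).** A distribution $\mathcal D$ on the unit ball of $\mathbb R^{d_2}$ is *$(s,\kappa)$-spread* if $\mathcal D(|v^\top x|<s)\le\kappa$ for all unit vectors $v$. Let $\mathcal U$ be the equal mixture of the point mass at zero and the uniform law on the unit ball of $\mathbb R^{d_1}$. The signals are *$(\mathcal D,K,\beta)$-noisy* if, conditionally on $\omega$ and on all earlier signals:

(i) the law of $\zeta_t$ is at most $K$ times $\mathcal D\otimes\mathcal U$;

(ii) $\mathbb P(v^\top x_t\ge0,\ g_t\ne0)\ge\beta$ for every $v$.

The signals may otherwise depend on the weights in any way, including ways designed to keep the layer equalized.

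**Theorem 3.3.** *Given $d_1,d_2,\theta,K$ and $\beta,\delta>0$, there is $\kappa>0$ with the following property. Suppose the signals are $(\mathcal D,K,\beta)$-noisy, $\mathcal D$ is $(s,\kappa)$-spread for some $s>0$, and $\eta\le\beta\theta(1-\theta)/D$. Then the driven layer satisfies both conclusions of Theorem 2.3, with $C$ depending only on $d_1,d_2,\theta,K,\beta,\delta,s$.*

The proof is an accounting of information. The masks make the log-norms of the neurons diffuse. Holding a diffusing quantity within distance $\Delta$ below a ceiling costs about $\Delta^{-2}$ nats of feedback per step. All neurons receive the same signal, which carries at most $\log K$ nats about their masks. Adding up the costs bounds $\Phi$.

The main difficulty is that a mask changes the direction of a neuron along with its norm. Later updates depend on the direction and could undo the change in norm. We rule this out by showing that the law of a neuron repeatedly becomes smooth. From each smooth law we extract a fair coin that changes the norm and leaves the direction fixed. By homogeneity, no later update can undo such a coin.

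We apply the theorem to a residual network on $\mathbb R^d$, $d\ge2$, with blocks of arbitrary widths $r_1,\dots,r_L$:

$$
h_0=x,\qquad h_l=h_{l-1}+\theta^{-1}U_l\operatorname{diag}(b^{(l)})\,\sigma(V_l^\top h_{l-1}).
$$

All blocks are initialized as in Algorithm 1 and trained jointly by SGD on $\frac12\|y-h_L\|^2$ with learning rate $\theta\eta$. Block $l$ is rescaled as in step 1, with a budget $\rho_l\le\theta$. Each branch is then a contraction, as in the invertible residual networks of Behrmann et al. (2019).

**Theorem 3.4.** *Suppose $(x,y)$ has a bounded density with bounded support, and the density of $x$ is bounded below near the origin. Then every block satisfies both conclusions of Theorem 2.3, with $r=r_l$. The constants depend on the depth and the budgets only through $\Lambda=\sum_l\rho_l/\theta$, and do not depend on any of the widths.*

When the inputs have a density, continuous label noise is not needed.

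**Corollary 3.5.** *Let $d_1=1$, and let $x$ have a bounded density and satisfy Assumption 2.2(a). The conclusions of Theorem 2.3 hold without clipping or rescaling in the following two cases:*

*(a) the loss is the hinge loss, and $\mathbb P(y=1\mid x)$ is bounded away from $0$ and $1$;*

*(b) the loss is the absolute loss, with subgradient in $\{\pm1\}$, and the labels are arbitrary.*

The closest results on dropout dynamics are those of Chizat et al. (2025) for two-layer networks and Maass and Chizat (2026) for residual networks. They fix the horizon and let the network grow. At a constant learning rate, they find that the penalty in (1) disappears and only the masking of the updates survives. Theorem 3.3 describes what this masking does over long horizons, at every finite width. Mianjy and Arora (2020) analyze dropout in the lazy regime, where the weights stay near their initial values.

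Sparsity caused by noise has also been studied without dropout. Andriushchenko et al. (2023) exhibit it at large step sizes, Chen et al. (2023) give local conditions for collapse in a diffusion model, and Liang et al. (2026) bound an effective width for the solution selected by noisy SGD. Remark 2.5 shows that the mechanism here is a different one.

The proof borrows several ideas. Concentration under multiplicative noise is familiar from models of wealth (Bouchaud and Mézard, 2000). The information count is in the spirit of data-rate theorems in control (Tatikonda and Mitter, 2004). The smoothing estimate uses the transversality method (Peres and Solomyak, 1996; Tsujii, 2001), and the coins are a form of Bernoulli part extraction (McDonald, 1979).

## 4 Size-independent capacity control

Draw $n$ independent training examples from a distribution with bounded labels that satisfies Assumption 2.2(a). Run Algorithm 1 with $B<\infty$ and $\rho=\infty$, so that the weights are unconstrained. At each step, choose a training example uniformly and add fresh noise to its label, uniform on a ball of fixed radius.

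Let $\widehat R$ be the regularizer in (1) on the training inputs. Let $\mathcal L$ and $\widehat{\mathcal L}$ be the population and empirical risks for a fixed loss that takes values in $[0,1]$ and is 1-Lipschitz in the prediction.

**Theorem 4.1.** *For each $\delta\in(0,1)$ there are $n_1,\eta_0,C$, independent of $r$ and $n$, with the following property. If $n\ge n_1$, $\eta\le\eta_0$ and $T\ge r\log r$, then with probability at least $1-\delta$ a typical iterate satisfies*

$$
\sum_i\|u_i\|\|v_i\|\le\eta^{-C}\sqrt{\widehat R}
\qquad\text{and}\qquad
|\mathcal L(h)-\widehat{\mathcal L}(h)|\le\eta^{-C}\sqrt{\frac{1+\widehat R}{n}}.
$$

Like the bound of Arora et al. (2021), this is stated in terms of the observed value of the regularizer. Their bound has an additional factor $\sqrt r$, which they show is necessary for the class of all networks with a given regularizer.

Optimizing the objective does not remove this factor. Take a network that interpolates random labels, and split each neuron into $m$ equal parts. The function is unchanged and $\widehat R$ is divided by $m$. For large $m$ this network nearly minimizes the training objective, yet its generalization gap is constant. Theorem 4.1 shows that the algorithm rarely visits such networks.

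## 5 Discussion

Dropout has two competing effects on a hidden layer. Its averaged objective favors equal neurons, while its masks drive them apart. We have shown that noisy feedback can hold only a bounded number of neurons together, so the second effect prevails in every sufficiently wide layer. This gives a form of the size-independent capacity control that Mianjy et al. (2018) anticipated, although its source is the failure of equalization.

The results have limits. The exponent $C$ is not explicit and depends on the input and output dimensions. The bounds concern typical iterates with batch size one, and they do not say how well the network fits the data. The deep result needs contractive branches and a fixed embedding dimension. It remains open to find the sharp dependence on $\eta$ and the dimension, and to treat fully connected networks in which consecutive layers are both wide.

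## A Auxiliary Lemmas

In Appendices A and B we assume $\eta\le\beta\theta(1-\theta)/D\le1/12$. Constants $C$ may change from line to line. They never depend on $\eta$, $r$ or $T$, and they depend on $\mathcal D$ only through $(s,\kappa)$. Constant factors are absorbed into $\eta^{-C}$.

The eigenvalues of $A_t$ are $1\pm\eta\|x_t\|\|g_t\|$ and $1$. One step therefore changes $\log\|w\|$ by at most $1$.

A *shell* is a set $\mathcal S_\tau=\{w:\tau\le\log\|w\|<\tau+1\}$ with $\tau\in\mathbb Z$. Let $\pi$ be the multiple of $\|w\|^{-D}dw$ that gives each shell measure one. It is invariant under dilations. Densities of neuron vectors are taken with respect to $\pi$, and we write

$$
\|\mu\|_2=\|\mu\|_{L^2(\pi)},\qquad\|\mu\|_{\rm sh}=\sum_\tau\|\mu1_{\mathcal S_\tau}\|_2.
$$

A probability density on one shell has $\|\mu\|_2\ge1$. Put $n_0=d_2D^2$.

**Lemma A.1.** *Suppose any $d_2$ of the vectors $x_1,\dots,x_{n_0}$ are linearly independent. Then the differential of*

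$$
(z_1,\dots,z_{n_0})\mapsto(I+N(x_{n_0},z_{n_0}))\cdots(I+N(x_1,z_1))
$$

*has rank $D^2$ outside a proper algebraic subset.*

*Proof.* We adapt the standard argument for generating algebraic groups (Humphreys, 1975, §7.5). Allow complex $z_i$. Let $Y_j$ be the Zariski closure in $GL_D(\mathbb C)$ of the invertible products of the first $j$ factors. The sets $Y_j$ are irreducible, and they increase with $j$ because a factor may equal $I$.

Suppose $\dim Y_{j+d_2}=\dim Y_j$. Then $Y_j=\dots=Y_{j+d_2}$. The closed group $\{X:XY_j=Y_j\}$ thus contains every invertible $I+N(x_i,z)$ with $j<i\le j+d_2$. Let $\mathfrak h$ be its Lie algebra. For each such matrix $N$, the algebra contains $N(I+tN)^{-1}$ for small $t$, and hence contains $N$ and $N^2$.

Choose orthonormal coordinates on $\mathbb R^{d_2}$ in which $x_{j+1}$ lies along the last axis, and let $E_{pq}$ denote the matrix units. Since the $x_i$ form a basis, $\mathfrak h$ contains $E_{pq}+E_{qp}$ for all $p\le d_1<q$. Taking brackets gives $E_{pq}-E_{qp}$ for all remaining pairs. From $N^2$ we obtain $P=E_{11}+E_{DD}\in\mathfrak h$.

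For $p\in\{1,D\}$ and $1<q<D$,

$$
[P,E_{pq}\pm E_{qp}]=E_{pq}\mp E_{qp},
$$

so $E_{pq},E_{qp}\in\mathfrak h$. Since $D\ge3$, these matrices generate $\mathfrak{sl}_D$. As $\operatorname{Tr}P\neq0$, we get $\mathfrak h=\mathfrak{gl}_D$ and $Y_j=GL_D(\mathbb C)$.

Each group of $d_2$ factors therefore raises the dimension until it reaches $D^2$. The full product map is dominant, and a dominant map in characteristic zero has surjective differential at a generic point. ∎

For signals $\zeta_1,\dots,\zeta_k$ and a pattern $a\in\{0,1\}^k$, write $A_a=A_k^{a_k}\cdots A_1^{a_1}$. Call two patterns *far* if they differ in at least $2n_0$ places.

**Lemma A.2.** *Let $a,a'$ be far. Draw the $x_t$ from an $(s,\kappa)$-spread law and the $g_t$ uniformly from the unit ball, all independently. Then the law of $S=A_{a'}^{-1}A_a$ is the sum of a measure with Lebesgue density at most $\eta^{-C}$ and a measure of mass at most $(d_2k^{d_2}+1)\kappa$. Here $C$ depends only on $d_1,d_2,k,s,\kappa$.*

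*Proof.* The absolute value of a determinant is the product of the successive distances of its columns from the span of the earlier ones. So, except with probability $d_2k^{d_2}\kappa$, the tuple $\mathbf x=(x_t)$ lies in the compact set $\mathcal X$ on which any $d_2$ entries have $|\det|\ge s^{d_2}$.

Put $\mathbf z=(\eta g_t)$, so that $S$ is a rational function of $(\mathbf x,\mathbf z)$. The sum of the squared $D^2\times D^2$ minors of its differential in $\mathbf z$ has the form $P_{\mathbf x}(\mathbf z)/(\det A_{a'})^{4D^2}$. Here $P$ is a polynomial in $(\mathbf x,\mathbf z)$, and $0<\det A_{a'}\le1$.

One of the two patterns has ones in $n_0$ places where the other has zeros. If we set $z_t=0$ in all other places, then $S$ or $S^{-1}$ is the product in Lemma A.1. Hence $P_{\mathbf x}\not\equiv0$ for every $\mathbf x\in\mathcal X$. By compactness, the coefficient vector of $\mathbf g\mapsto P_{\mathbf x}(\eta\mathbf g)$ has norm at least $\eta^C$ on $\mathcal X$.

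Polynomials of bounded degree and unit coefficient norm form a compact set, and each has a null zero set. Thus $\mathbb P(|Q(\mathbf g)|\le\epsilon)\to0$ as $\epsilon\to0$, uniformly over such $Q$. It follows that, outside a further event of probability $\kappa$, some minor of the differential in $\mathbf g$ has absolute value at least $\eta^C$.

On the set where a given minor is this large, fix $\mathbf x$ and the coordinates of $\mathbf g$ that the minor does not involve. By Bézout's theorem applied to $A_a=A_{a'}S$, each $S$ has at most $k^{D^2}$ nondegenerate preimages. The change of variables formula bounds the resulting density by $\eta^{-C}$. Integrate over the fixed coordinates and sum over the minors. ∎

**Lemma A.3 (Smoothing).** *There are $k$ and $\kappa>0$, depending only on $d_1,d_2,\theta,K,\beta$, with the following property. Let $\mathcal D$ be $(s,\kappa)$-spread. Suppose each of $\zeta_1,\dots,\zeta_k$ satisfies (i) and (ii) of Definition 3.2 conditionally on the preceding ones. Let these signals drive one neuron whose masks and initial vector are independent of them, and whose initial density $\mu$ is supported on one shell. Then its density $\mu'$ after $k$ steps, given the signals, satisfies*

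$$
\mathbb E\|\mu'\|_{\rm sh}\le\tfrac18\|\mu\|_2+\eta^{-C}.
$$

*Proof.* Given the signals, let $p_a(w)$ be the probability that a neuron starting at $w$ is updated exactly at the times marked by $a$. Then $\mu'=\sum_a\mu_a$, where $\mu_a$ is the push-forward of $p_a\mu$ by $A_a$. Pushing forward by $A_t$ multiplies a density by

$$
\frac{\|A_tw\|^D}{\|w\|^D\det A_t}\le J:=\frac{(1+\eta)^D}{1-\eta^2}\le e^{(D+1)\eta}.
$$

*Pairs that are not far.* After any prefix of a pattern, the neuron is active with conditional probability at least $\beta$. When it is active, the squared probability of the prefix splits into two terms whose sum is smaller by the factor $\theta^2+(1-\theta)^2$. Otherwise it is unchanged. Therefore

$$
\mathbb E\sum_ap_a(w)^2\le(1-2\beta\theta(1-\theta))^k.
$$

Since $\|\mu_a\|_2^2\le J^k\int p_a^2\mu^2\,d\pi$ and $(D+1)\eta\le\frac43\beta\theta(1-\theta)$, we obtain

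$$
\mathbb E\sum_{a,a'\text{ not far}}\langle\mu_a,\mu_{a'}\rangle\le(k+1)^{2n_0}\,\mathbb E\sum_a\|\mu_a\|_2^2\le(k+1)^{2n_0}e^{-2k\beta\theta(1-\theta)/3}\|\mu\|_2^2.
$$

*Far pairs.* With $S=A_{a'}^{-1}A_a$,

$$
\langle\mu_a,\mu_{a'}\rangle\le J^k\int\mu(w)\mu(Sw)\,d\pi(w).
$$

The left side vanishes unless $g_t\ne0$ at every time marked by $a$ or $a'$, and $S$ depends only on those times. By (i), at the cost of a factor $K^k$ we may take the expectation under the law of Lemma A.2.

We have $\|S\|,\|S^{-1}\|\le4^k$, and by dilation we may assume that $\mu$ is supported on $\mathcal S_0$. For $w\in\mathcal S_0$, the map $S\mapsto Sw$ sends Lebesgue measure on $\{\|S\|\le4^k\}$ to a measure with uniformly bounded Lebesgue density. So the first measure in Lemma A.2 contributes at most $\eta^{-C}$. By Cauchy–Schwarz, the second contributes at most $C_k\kappa\|\mu\|_2^2$, where $C_k$ does not depend on $s$, $\kappa$ or $\eta$.

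Sum over the at most $4^k$ far pairs. Choosing first $k$ large and then $\kappa$ small gives

$$
\mathbb E\|\mu'\|_2^2\le\frac{\|\mu\|_2^2}{64(2k+1)}+\eta^{-C}.
$$

Finally, $\mu'$ is supported on $2k+1$ shells, so $\|\mu'\|_{\rm sh}\le\sqrt{2k+1}\,\|\mu'\|_2$. Jensen's inequality completes the proof. ∎

**Lemma A.4 (Extracting a coin).** *Let $\mu$ be a probability density on one shell with $\|\mu\|_2\le M_*$. Put $m=\lceil16M_*^2\rceil$ and $p=2/m^2$. There are $\gamma\in\{1/m,\dots,(m-1)/m\}$ and probability densities $\mu^0,\mu^1$ such that*

$$
\mu=(1-p)\mu^0+\tfrac p2\big(\mu^1+\mu^1(e^{-\gamma}\,\cdot\,)\big),\qquad(1-p)\mu^0\le\mu,\qquad p\mu^1\le\mu.
$$

*Proof.* The set $E=\{\mu\ge1/2\}$ has $\mu$-mass at least $1/2$, so $\pi(E)\ge1/(4M_*^2)$ by Cauchy–Schwarz. The dilates $e^{j/m}E$, $0\le j<m$, lie in two shells, and their measures sum to at least $4$. By Bonferroni's inequality, two of them intersect in measure at least $4/m^2$. Hence $F=E\cap e^{-\gamma}E$ has $\pi(F)\ge4/m^2$ for some admissible $\gamma$. Take the smallest such $\gamma$, and let $\mu^1=1_F/\pi(F)$.

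Both $p\mu^1$ and its dilate are at most $\frac121_E\le\mu$. The displayed identity therefore defines a nonnegative density $\mu^0$. ∎

## B Proof of Theorem 3.3

We first treat a neuron that receives no feedback. Fix $k$ and $\kappa$ from Lemma A.3, and let $\mathcal D$ be $(s,\kappa)$-spread.

**Lemma B.1.** *Let $\mathcal E=(q_0,\zeta_0,q_1,\zeta_1,\dots)$ be a process with $|q_{t+1}-q_t|\le1$, in which each $\zeta_t$ satisfies (i) and (ii) conditionally on all earlier terms. Let these signals drive a neuron $w_t$ whose masks and initial vector are independent of $\mathcal E$, with initial density $\mu_0$ on one shell. Put $\Delta_t=q_t-\log\|w_t\|$ and $\mathcal G=\{\Delta_t\ge0\text{ for all }t<T\}$. Then, for a constant $c\ge\eta^C$,*

$$
\mathbb E\Big[1_{\mathcal G}\exp\Big(c\sum_{t<T}(1+\Delta_t)^{-2}\Big)\Big]\le\eta^{-C}\,T\,\|\mu_0\|_2.
$$

*Proof.* Let $M_*$ be eight times the additive term in Lemma A.3, and take $m$ and $p$ from Lemma A.4. Divide time into $n=\lceil T/k\rceil$ rounds of $k$ steps.

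**Step 1: A representation with hidden coins.** On an enlarged probability space we construct

$$
w_{jk}=e^{Z_j}\tilde w_j,\qquad Z_j=\sum_{i<j}\gamma_i\epsilon_i,
$$

with $\gamma_i\in\{0,1/m,\dots,(m-1)/m\}$ and $\epsilon_i\in\{0,1\}$. Let $\tau_j$ be the index of the shell containing $\tilde w_j$. Let $\mathcal F_j$ be generated by $\mathcal E$ up to $q_{jk}$, by $\gamma_0,\dots,\gamma_{j-1}$, and by $\tau_0,\dots,\tau_j$. We maintain the following property.

> Given $\mathcal F_j$, the variables $\epsilon_0,\dots,\epsilon_{j-1},\tilde w_j$ are independent, the $\epsilon_i$ are fair coins, and $\tilde w_j$ has a density $\mu_j$ on $\mathcal S_{\tau_j}$.

Start with $\tilde w_0=w_0$, and write $M_j=\|\mu_j\|_2$. In round $j$, define the law of a triple $(\gamma_j,\epsilon_j,w')$ as follows. The coin $\epsilon_j$ is fair and independent of $(\gamma_j,w')$.

- If $M_j>M_*$, then $\gamma_j=0$ and $w'\sim\mu_j$.
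- If $M_j\le M_*$, apply Lemma A.4 to $\mu_j$. With probability $p$, take $\gamma_j=\gamma$ and $w'\sim\mu^1$. Otherwise take $\gamma_j=0$ and $w'\sim\mu^0$.

In both cases $e^{\gamma_j\epsilon_j}w'$ has density $\mu_j$. Using fresh randomness, draw the triple from its conditional law given $e^{\gamma_j\epsilon_j}w'=\tilde w_j$. Given $\mathcal F_j$, the triple then has the law just described and is independent of the earlier coins.

Obtain $\tilde w_{j+1}$ by running $w'$ through the signals and masks of round $j$. The updates commute with dilations, so $w_{(j+1)k}=e^{Z_{j+1}}\tilde w_{j+1}$.

The triple and all earlier variables are functions of the past of $\mathcal E$ and of randomness independent of $\mathcal E$. Conditioning on them therefore does not alter the law of the next round of $\mathcal E$ given its past. The masks of that round are fresh. So all $j+1$ coins remain fair and independent of $\mathcal F_{j+1}$ and $\tilde w_{j+1}$, which preserves the property.

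Let $\mathcal H_j=\sigma(\mathcal F_j,\epsilon_0,\dots,\epsilon_{j-1})$ and $I_j=1\{\gamma_j\neq0\}$. If a vector has density $\mu'$, the expected $L^2$ norm of its density conditioned on its shell is $\|\mu'\|_{\rm sh}$. Also, $(1-p)\|\mu^0\|_2+p\|\mu^1\|_2\le2M_j$. Lemma A.3 thus gives

$$
\begin{aligned}
M_j>M_*:&\qquad I_j=0,&&\mathbb E[M_{j+1}\mid\mathcal H_j]\le M_j/4;\\
M_j\le M_*:&\qquad\mathbb P(I_j=1\mid\mathcal H_j)=p,&&\mathbb E[M_{j+1}\mid\mathcal H_j]\le M_*.
\end{aligned} \tag{6}
$$

Define

$$
\hat\Delta_j=q_{jk}-\tau_j-Z_j,\qquad\Gamma=3(2k+1),\qquad\chi(u)=\Big(\frac{\Gamma}{\Gamma+\max(u,0)}\Big)^2,\qquad\chi_j=\chi(\hat\Delta_j).
$$

The variable $\hat\Delta_j$ is $\mathcal H_j$-measurable and lies in $[\Delta_{jk},\Delta_{jk}+1)$. Since $\Delta_t$ changes by at most $2$ per step, $|\hat\Delta_{j+1}-\hat\Delta_j|\le\Gamma/3$, and so $\chi_{j+1}\le2\chi_j$. Likewise, $\hat\Delta_j\le\Delta_t+\Gamma/3$ for every $t$ in round $j$. On $\mathcal G$ we therefore have $\hat\Delta_j\ge0$ for $j<n$, and

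$$
\sum_{t<T}(1+\Delta_t)^{-2}\le2k\sum_{j<n}\chi_j. \tag{7}
$$

**Step 2: Coins near the ceiling are costly.** With $c_1=1/(32m^2\Gamma^2)$, we claim that

$$
\mathbb E\Big[1_{\mathcal G}\exp\Big(c_1\sum_{j<n}I_j\chi_j\Big)\Big]\le\sqrt{mn+1}. \tag{8}
$$

Condition on $\mathcal F_n$. Then all $q_{jk}$, $\tau_j$ and $\gamma_j$ are fixed, and the coins are independent and fair. For $z\in m^{-1}\mathbb Z$, set

$$
f_j(z)=\mathbb E\Big[1\{Z_j=z\}\prod_{i<j}1\{\hat\Delta_i\ge0\}\,e^{c_1I_i\chi_i}\ \Big|\ \mathcal F_n\Big].
$$

We show that the $\ell^2$ norm of $f_j$ does not increase. If $\gamma_j=0$, then $f_{j+1}\le f_j$. Otherwise write $\gamma=\gamma_j$, $u=u(z)=q_{jk}-\tau_j-z$, and $\phi=f_j\,e^{c_1\chi(u)}1\{u\ge0\}$. Then $f_{j+1}(z)=\frac12(\phi(z)+\phi(z-\gamma))$, so

$$
\|f_{j+1}\|^2=\|\phi\|^2-\tfrac14\|\phi-\phi(\cdot-\gamma)\|^2.
$$

Hardy's inequality states that $\sum_{i\ge1}(\psi_i-\psi_{i-1})^2\ge\frac14\sum_{i\ge1}\psi_i^2/i^2$ for finitely supported sequences with $\psi_0=0$ (Hardy et al., 1952). Apply it on each arithmetic progression of step $\gamma$, numbering the points with $u\ge0$ in increasing order of $u$. The $i$-th point has $i\le(u+\gamma)/\gamma\le m(1+u)$. Since $\chi(u)\le\Gamma^2/(1+u)^2$ for $u\ge0$,

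$$
\|f_{j+1}\|^2\le\sum_{z:\,u\ge0}\Big(1-\frac1{16m^2(1+u)^2}\Big)\phi(z)^2\le\sum_z\big(1-2c_1\chi(u)\big)e^{2c_1\chi(u)}f_j(z)^2\le\|f_j\|^2.
$$

Thus $\|f_n\|\le1$. The support of $f_n$ has at most $mn+1$ points, so Cauchy–Schwarz gives (8).

**Step 3: Coins occur often enough.** Put $c_2=pc_1/(8M_*)$. We claim that

$$
Y_j=(1+c_2\chi_jM_j)\exp\Big(\sum_{i<j}\big(\tfrac{c_2}8-c_1I_i\big)\chi_i\Big)
$$

is a supermartingale for $(\mathcal H_j)$. It suffices to show that

$$
e^{c_2\chi_j/8}\,\mathbb E\big[e^{-c_1I_j\chi_j}(1+2c_2\chi_jM_{j+1})\mid\mathcal H_j\big]\le1+c_2\chi_jM_j.
$$

If $M_j>M_*$, then by (6) the left side is at most $(1+c_2\chi_j/4)(1+c_2\chi_jM_j/2)$. This is at most the right side because $M_j\ge1$ and $c_2\chi_j\le1$. If $M_j\le M_*$, the left side is at most

$$
e^{c_2\chi_j/8}\big(1-\tfrac12pc_1\chi_j+2c_2M_*\chi_j\big)=e^{c_2\chi_j/8}(1-2c_2M_*\chi_j)\le1.
$$

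Hence $\mathbb EY_n\le1+M_0$. Combining this with (8) by Cauchy–Schwarz,

$$
\mathbb E\Big[1_{\mathcal G}\exp\Big(\frac{c_2}{16}\sum_{j<n}\chi_j\Big)\Big]\le(1+M_0)^{1/2}(mn+1)^{1/4}\le2mTM_0.
$$

By (7), the lemma holds with $c=c_2/(32k)$. Both $m$ and $1/c$ are polynomially bounded in $M_*\le\eta^{-C}$. ∎

*Proof of (3).* Condition on the initial shells of all neurons. The $\omega_i$ remain independent, and the signals remain noisy. Let $\mu_{i,0}$ be the conditional density of $w_{i,0}$, and put

$$
q_t=\big\lfloor\max_i\log\|w_{i,t}\|\big\rfloor+1,\qquad\Delta_{i,t}=q_t-\log\|w_{i,t}\|,\qquad\mathcal E_T=(q_0,\zeta_0,\dots,\zeta_{T-1},q_T).
$$

Then $q_0$ is deterministic and $q_{t+1}-q_t\in\{-1,0,1\}$. Each $q_t$ is a function of $\omega$ and the earlier signals. Averaging over $\omega$ therefore shows that the process $(q_t,\zeta_t)$ satisfies the hypotheses of Lemma B.1.

We bound $\mathrm I(\omega;\mathcal E_T)$ by the chain rule. Each increment of $q_t$ contributes at most $\log3$. Each $\zeta_t$ contributes at most the expected relative entropy of its law given $\omega$ and the past, taken with respect to $\mathcal D\otimes\mathcal U$. By (i), this is at most $\log K$. Since the $\omega_i$ are independent,

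$$
\sum_{i=1}^r\mathrm I(\omega_i;\mathcal E_T)\le\mathrm I(\omega;\mathcal E_T)\le T\log(3K). \tag{9}
$$

The variational inequality for relative entropy states that $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q[1_{\mathcal G}e^F]$ whenever $P(\mathcal G)=1$. Let $P$ be the joint law of $(\omega_i,\mathcal E_T)$, and let $Q$ be the product of its marginals. The trajectory of neuron $i$ is a function of this pair. Under $P$, it always has $\Delta_{i,t}\ge0$. Under $Q$, it is a neuron without feedback, so Lemma B.1 applies. Therefore

$$
c\,\mathbb E\sum_{t<T}(1+\Delta_{i,t})^{-2}\le\mathrm I(\omega_i;\mathcal E_T)+\log\big(\eta^{-C}T\|\mu_{i,0}\|_2\big).
$$

Sum over $i$, use (9), and note that $\Phi_t\le4\sum_i(1+\Delta_{i,t})^{-2}$.

It remains to average over the initial shells. By Jensen's inequality, $\mathbb E\log\|\mu_{i,0}\|_2\le\log\|\mu_{\rm init}\|_{\rm sh}$, where $\mu_{\rm init}$ is the initial Gaussian density. As a function of $\log\|w\|$, this density is a translate of a fixed bounded function with exponentially decaying tails. So $\|\mu_{\rm init}\|_{\rm sh}$ is bounded in terms of $D$ alone, and (3) follows. ∎

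*Proof of (4).* Choose $k_1$ with $(1-\theta\beta)^{k_1}\le\delta/4$. If $T<4k_1/\delta$, then $r$ is bounded and (4) holds for $C$ large enough. Otherwise the random time $t$ is at least $k_1$ with probability at least $1-\delta/4$. By (3) and Markov's inequality, $\Phi_t\le\eta^{-C}$ with probability at least $1-\delta/4$. Since $\alpha_i\le\|w_i\|^2/2$,

$$
\alpha_{(j)}\le\tfrac12\,e^{2-2\sqrt{j/\Phi_t}}\max_i\|w_{i,t}\|^2. \tag{10}
$$

We must compare the last factor with $\alpha_{(1)}$. Fix a unit vector $w=(u,v)$ and a number $c_3\in(0,1)$, and let $(u',v')=(I+\eta N(x,g))w$.

- If $\|v\|\ge\|u\|$, then $\|v'\|\ge1/2$. Outside a set of $\mathcal D$-measure $\kappa$ we have $|v^\top x|\ge s/2$. The condition $\|u'\|\le c_3\eta$ then confines $g$ to a ball of radius $2c_3/s$.
- If $\|u\|\ge\|v\|$, then $\|u'\|\ge1/2$. Outside a set of $\mathcal D$-measure $\kappa$ we have $\|x\|\ge s$. The condition $\|v'\|\le c_3\eta$ then confines $g$ to a slab of width $4c_3/s$.

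By (i), the conditional probability that a step updates a given neuron $w$ and leaves it with importance below $\frac12c_3\eta\|w\|^2$ is at most $K(\kappa+C_{d_1}c_3/s)$. Decrease $\kappa$, and then choose $c_3$, so that this is at most $\delta/(4k_1)$.

Now follow the neuron of largest norm at time $t-k_1$. Its later masks are fresh. By (ii), it is updated during the next $k_1$ steps except with probability $(1-\theta\beta)^{k_1}\le\delta/4$. Except with probability $\delta/4$, none of these updates is of the kind just bounded. Consider the last of them. Since all log-norms change by at most one per step,

$$
\alpha_{(1)}\ge\tfrac12c_3\eta\,e^{-4k_1}\max_i\|w_{i,t}\|^2.
$$

Together with (10), this proves (4). ∎

## C Proofs of the Applications in Sections 2 and 3

It suffices to verify (i) and (ii) conditionally on all initial weights, all masks and all earlier draws, because both properties survive averaging. Bounded signals can be scaled into the unit balls at the cost of a constant factor in $\eta$.

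*Proof of Theorem 2.3.* Let $\mathcal D$ be the law of $x$. By Assumption 2.2(a), the function $v\mapsto\mathbb P(v^\top x\ge0)$ is continuous and positive on the unit sphere, so its minimum $\beta$ is positive. Moreover, for every $\kappa>0$ the law $\mathcal D$ is $(s,\kappa)$-spread for some $s>0$. Otherwise, a convergent sequence of unit normals would produce a hyperplane of positive mass.

The residual satisfies $\|g\|\le\|y\|+\min\{B,\rho/(2\theta)\}$. Given $x$, the weights and the masks, it is a translate of $y$, and so has a uniformly bounded density. The input $x$ is fresh and has law $\mathcal D$. Hence (i) and (ii) hold with constants independent of $r$ and $\eta$, and Theorem 3.3 applies. ∎

*Proof of Theorem 3.4.* Block $l$ is a driven layer with signals

$$
x^{(l)}=h_{l-1},\qquad g^{(l)}=(\partial h_L/\partial h_l)^\top(y-h_L).
$$

For any masks, the branch of block $l$ has Lipschitz constant at most $\theta^{-1}\sum_i\|u_i\|\|v_i\|\le\rho_l/(2\theta)\le1/2$. The same bound holds for the Jacobian used in back-propagation. Consequently, $x\mapsto h_{l-1}$ is a bijection of $\mathbb R^d$ that fixes the origin, and both it and its inverse are $e^\Lambda$-Lipschitz. The singular values of $\partial h_L/\partial h_l$ lie in $[e^{-\Lambda},e^\Lambda]$.

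The signals are therefore bounded. Changing variables first in $y$ and then in $x$ shows that their joint density is at most $e^{2d\Lambda}$ times the supremum of the density of $(x,y)$. After scaling, this gives (i) with $\mathcal D$ uniform on the unit ball, which is $(s,\kappa)$-spread for small $s$.

The density of $x^{(l)}$ is also bounded below on a ball about the origin, with radius and lower bound depending only on $\Lambda$ and the data. Every half-space $\{v^\top x\ge0\}$ contains half of this ball, and $g^{(l)}\neq0$ almost surely. This gives (ii), and Theorem 3.3 applies. ∎

*Proof of Corollary 3.5.* In both cases the negative loss derivative $g$ lies in $\{-1,0,1\}$. For the absolute loss it is never zero. For the hinge loss, at least one of the two labels makes it nonzero, whatever the prediction. Hence (ii) holds.

Draw $\xi$ uniformly from $[1/2,1]$, independently at each step. Replace $(x,g,\eta)$ by $(x/(2\xi),\,\xi g,\,2\eta)$, which leaves the update unchanged. On $\{g\ne0\}$ the new pair has a bounded joint density, and on $\{g=0\}$ its first component has a bounded density. Thus (i) holds with $\mathcal D$ uniform on the unit ball. ∎

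## D Proof of Theorem 4.1

Let $\beta$ be as in the proof of Theorem 2.3, and let $\varrho=\min_{\|v\|=1}\mathbb E\,\sigma(v^\top x)^2>0$. Given the training set, (i) holds with $\mathcal D$ equal to the empirical law of the inputs. The constant $K$ depends only on $d_1$, $B$, the bound on the labels and the noise radius.

Take $\kappa$ from Theorem 3.3 with parameters $K$, $\beta/2$ and $\delta/3$. Choose $s$ so that the population law is $(s,\kappa/2)$-spread. The uniform law of large numbers holds for half-spaces, for slabs, and for the functions $\sigma(v^\top x)^2$ with $\|v\|=1$. So for $n\ge n_1$, with probability at least $1-\delta/3$, the empirical law has three properties:

- it is $(s,\kappa)$-spread;
- it gives each half-space $\{v^\top x\ge0\}$ mass at least $\beta/2$;
- it satisfies $\widehat{\mathbb E}\,\sigma(v^\top x)^2\ge\varrho\|v\|^2/2$ for all $v$.

On this event, Theorem 3.3 applies with constants independent of $n$ and $r$. By (5), except with probability $\delta/3$,

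$$
\sum_i\alpha_i\le2W^2\Big(\sum_i\alpha_i^2\Big)^{1/2}\le2W^2\sqrt{\frac{2\widehat R}{\lambda\varrho}}.
$$

This is the first claim.

Scalar-output networks with $\sum_i\alpha_i\le a$ have Rademacher complexity $O(a/\sqrt n)$ on the unit ball, at every width (Neyshabur et al., 2015). By vector contraction (Maurer, 2016), composing $d_1$ such outputs with a 1-Lipschitz loss multiplies this bound by at most $\sqrt2\,d_1$. Apply the standard Rademacher generalization bound for $a=2^j$, $j\ge1$, with failure probability $2^{-j}\delta/3$. With probability at least $1-\delta/3$, all networks then satisfy

$$
|\mathcal L(h)-\widehat{\mathcal L}(h)|\le C_{d_1,\delta}\,\frac{1+\sum_i\alpha_i}{\sqrt n}.
$$

Substituting the first claim proves the second. ∎
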